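\documentclass{amsart}
\usepackage{amsmath,amssymb,tikz}
\tikzstyle{vertex}=[circle, draw, inner sep=0pt, minimum size=4pt]
\tikzstyle{bvertex}=[circle, draw, fill=black, inner sep=0pt, minimum size=6pt]
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[A Short Proof of Time-Domain Kron Reduction]{A Short Proof of Time-Domain Kron Reduction\\ for Homogeneous Electrical Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Caliskan and Tabuada's Kron reduction theorem concerns connected electrical networks whose edges all obey one linear differential law, up to positive weights. It states that the internal vertices can be removed without changing the terminal behavior or the order of the law. We prove it with two substitutions, which convert trajectories of a star into trajectories of a mesh and back. The proof inverts no matrix, solves no differential equation, and relies on no earlier result.
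\end{abstract}

\maketitle

\section{Introduction}

In a large power network, only a few of the buses are attached to generators. To study how the generators interact, one would like to replace the network by an equivalent one on these buses alone. This replacement is known as Kron reduction~\cite{Kron}. Its basic instance is the star--mesh transformation of Figure~\ref{fig}, which removes one vertex and joins its neighbors in pairs.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.7]
\node[vertex] (1) at (0,0) [label=left:$1$]{};
\node[vertex] (2) at (2,0) [label=right:$2$]{};
\node[vertex] (3) at (2,2) [label=right:$3$]{};
\node[vertex] (4) at (0,2) [label=left:$4$]{};
\node[bvertex] (z) at (1,1) [label=right:$z$]{};
\path (z) edge (1) edge (2) edge (3) edge (4);
\node[vertex] (a) at (5,0) [label=left:$1$]{};
\node[vertex] (b) at (7,0) [label=right:$2$]{};
\node[vertex] (c) at (7,2) [label=right:$3$]{};
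\node[vertex] (d) at (5,2) [label=left:$4$]{};
\path (a) edge (b) edge (c) edge (d) (b) edge (c) edge (d) (c) edge (d);
\end{tikzpicture}
\caption{A star with center $z$ and the mesh that replaces it.}
\label{fig}
\end{figure}

For resistors, or in sinusoidal steady state, the equivalence is a statement about algebraic equations. During a transient the edges obey differential equations, and the two networks must admit the same terminal trajectories. Caliskan and Tabuada~\cite[Theorem~4.4]{CT} found a sufficient condition for such a reduction: the edge laws should be \emph{homogeneous}, that is, equal up to positive weights. Their argument has three ingredients: the invertibility of the internal block of a weighted Laplacian, the theorem that its Schur complement is again a Laplacian, and the solution of differential equations to recover internal variables. The last step is incomplete as written, as Example~\ref{gap} shows.

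This note gives a complete proof that needs none of the three. We remove one vertex at a time. The mesh currents are taken to be weighted differences of the star currents, and the potential at the center of the star is taken to be a weighted average of the neighboring potentials. Neither formula involves the differential law, so each is verified in one line by linearity.

The star--mesh transformation is classical; see Kennelly~\cite{Kennelly} for three branches, Rosen~\cite{Rosen} for the general case, and Muranova~\cite[Theorem~4]{Muranova} for admittances in an ordered field. We claim no novelty for the transformation or for our formulas as identities of resistive circuits. What we add is the observation that they prove both inclusions between time-domain behaviors. Terminal behaviors come from Willems and Verriest~\cite{WV,VW}. The Laplacian theorem used in~\cite{CT} is found in van der Schaft~\cite{vdS} and in D\"orfler and Bullo~\cite{DB}, and elimination of one vertex at a time is standard in that setting. Homogeneous RL networks were treated in~\cite{CTcdc}. The later accounts in~\cite[Lemma~1]{Dhople}, in the frequency domain, and in~\cite[Section~III-B]{Singh}, for RL networks, also go through the Schur complement. The latter paper further reduces nonhomogeneous RL networks, but to a differential equation that is not required to be a network on the boundary vertices. Our comments on~\cite{CT} concern the arXiv text only; we have not examined the subsequent journal article~\cite{CTaut}.

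\section{Notation and Definitions}

A \emph{signal} is an element of $\mathcal F=\mathcal C^\infty(\mathbb R,\mathbb R)$. We write $D=d/dt$, and associate with a vector $a=(a_0,\dots,a_\nu)$ the linear operator $a(D)=\sum_{j=0}^\nu a_jD^j$ on $\mathcal F$.

A graph $\mathcal G=(\mathcal V,\mathcal E)$ is finite and directed, and its edges are numbered $1,\dots,e$. Each edge runs from a vertex, its tail, to a different vertex, its head. As in~\cite{CT}, graphs are assumed to be connected when directions are ignored. We allow parallel edges, although the reduced graph will have none. The incidence matrix $B$ has $B_{xk}=1$ if $x$ is the head of edge $k$, $B_{xk}=-1$ if $x$ is its tail, and $B_{xk}=0$ otherwise.

\section{Kirchhoff's Laws on Graphs}

Fix a nonempty set $\mathcal V_b\subseteq\mathcal V$ of \emph{boundary vertices}. The vertices in $\mathcal V_i=\mathcal V\setminus\mathcal V_b$ are \emph{internal}. Each vertex $x$ has a potential $\psi_x$, each edge $k$ has a current $I_k$ and a voltage $V_k$, and each boundary vertex $x$ has a terminal current $I^b_x$. All of these are signals. With the sign conventions of~\cite{CT}, Kirchhoff's current law reads
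\begin{equation}\label{kcl}
(BI)_x=I^b_x\quad(x\in\mathcal V_b),\qquad (BI)_x=0\quad(x\in\mathcal V_i),
\end{equation}
where $(BI)_x$ is the net current that the edges deliver to $x$. Kirchhoff's voltage law reads
\begin{equation}\label{kvl}
V_k=\psi_y-\psi_x\quad\text{if edge $k$ runs from $x$ to $y$.}
\end{equation}

\section{Main Result}

Edge $k$ is a component with constitutive relation
\begin{equation}\label{law}
p_k(D)I_k=q_k(D)V_k,
\end{equation}
where $p_k,q_k\in\mathbb R^{\nu+1}$ are nonzero vectors with nonnegative entries. Let $P$ and $Q$ be the matrices with columns $p_k$ and $q_k$. The following definitions, problem and theorem are those of~\cite{CT}.

\begin{definition}
The data $\mathcal N=(\mathcal G,\mathcal V_b,\nu,P,Q)$, together with equations \eqref{kcl}, \eqref{kvl} and \eqref{law}, form a \emph{generalized electrical network}.
\end{definition}

\begin{definition}
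The \emph{terminal behavior} $\mathcal B_{\mathcal N}$ is the set of pairs $(\psi^b,I^b)\in\mathcal F^{\mathcal V_b}\times\mathcal F^{\mathcal V_b}$ that occur as the boundary potentials and terminal currents of some solution of these equations.
\end{definition}

\begin{problem}[Kron reduction]\label{prob}
Given $\mathcal N$, find a generalized electrical network $\hat{\mathcal N}$ with the same $\mathcal V_b$, the same $\nu$, and no internal vertices, such that $\mathcal B_{\hat{\mathcal N}}=\mathcal B_{\mathcal N}$.
\end{problem}

\begin{theorem}\label{main}
Problem~\ref{prob} has a solution whenever
\begin{equation}\label{cond}
\dim\spn\{p_1,\dots,p_e\}=\dim\spn\{q_1,\dots,q_e\}=1.
\end{equation}
\end{theorem}

\begin{proof}
Put $p=p_1$ and $q=q_1$. The coefficient vectors are nonzero and nonnegative, so by~\eqref{cond} each $p_k$ is a positive multiple of $p$ and each $q_k$ is a positive multiple of $q$. Thus \eqref{law} takes the form
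\begin{equation}\label{weight}
p(D)I_k=w_k\,q(D)V_k,\qquad w_k>0.
\end{equation}
Call $w_k$ the \emph{weight} of the edge. Without changing the terminal behavior, we may reverse an edge, by negating its current and voltage. We may also merge parallel edges of weights $a$ and $b$ into one of weight $a+b$: add their currents or, conversely, split the current in the ratio $a:b$. We merge parallel edges at the start and after each step.

Let $z$ be an internal vertex. Label its neighbors $1,\dots,d$, where $d\ge1$ by connectedness, and let edge $j$ run from $z$ to $j$. Set $\theta_j=w_j/(w_1+\dots+w_d)$, so that
\[
\sum_j\theta_j=1,\qquad w_j\theta_k=w_k\theta_j.
\]
Here and below, $j$ and $k$ range over $1,\dots,d$. The equations of the star at $z$ are
\begin{equation}\label{star}
p(D)I_j=w_j\,q(D)(\psi_j-\psi_z),\qquad \sum_jI_j=0.
\end{equation}
Replace the star by a mesh that has one edge of weight $w_j\theta_k$ for each pair $j<k$. Write $J_{jk}$ for the mesh current from $k$ to $j$, with $J_{jj}=0$, and $I_j$ for the total current that the mesh delivers to $j$. The equations of the mesh are
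\begin{equation}\label{mesh}
p(D)J_{jk}=w_j\theta_k\,q(D)(\psi_j-\psi_k),\qquad J_{jk}=-J_{kj},\qquad I_j=\sum_kJ_{jk}.
\end{equation}
All other equations are the same in the two networks, and involve neither $\psi_z$ nor $J$. So the terminal behaviors agree if, for given signals $\psi_j$ and $I_j$, \eqref{star} holds for some $\psi_z$ exactly when \eqref{mesh} holds for some $J$.

Given \eqref{star}, set
\begin{equation}\label{diff}
J_{jk}=\theta_kI_j-\theta_jI_k.
\end{equation}
Then $J_{jk}=-J_{kj}$ and $\sum_kJ_{jk}=I_j-\theta_j\sum_kI_k=I_j$. Moreover,
\[
p(D)J_{jk}=q(D)\big(w_j\theta_k(\psi_j-\psi_z)-w_k\theta_j(\psi_k-\psi_z)\big)=w_j\theta_k\,q(D)(\psi_j-\psi_k).
\]

Given \eqref{mesh}, set
\begin{equation}\label{avg}
\psi_z=\sum_k\theta_k\psi_k.
\end{equation}
Then $\sum_jI_j=\sum_{j,k}J_{jk}=0$ by antisymmetry, and
\[
p(D)I_j=w_j\,q(D)\sum_k\theta_k(\psi_j-\psi_k)=w_j\,q(D)(\psi_j-\psi_z).
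\]

We have removed $z$ and kept the terminal behavior. The graph remains connected, since the neighbors of $z$ are now pairwise adjacent, and every edge still has the form~\eqref{weight}. Repeat until no internal vertex is left. In the final network, an edge of weight $w$ has the nonzero, nonnegative coefficient vectors $p$ and $wq$ in $\mathbb R^{\nu+1}$, so $\nu$ is unchanged.
\end{proof}

The only property of $p(D)$ and $q(D)$ used above is linearity. The same proof therefore reduces networks with edge laws~\eqref{weight} when $p(D)$ and $q(D)$ are replaced by any two linear operators on a real vector space of signals, provided the operators are common to all edges. They may, for instance, contain delays or time-varying coefficients.

Although the proof does not use this fact, the network obtained is the one proposed in~\cite{CT}, up to the directions of its edges. Indeed, let $L=B\operatorname{diag}(w_1,\dots,w_e)B^T$. Removing $z$ subtracts $w_j\theta_k=L_{jz}L_{zk}/L_{zz}$ from $L_{jk}$ for all neighbors $j,k$ of $z$, including $j=k$. This is one step of Gaussian elimination, so the final Laplacian $\hat L$ is the Schur complement of the internal block of $L$.

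The first example below shows that the substitutions select internal variables which need not be unique.

\begin{example}\label{wye}
Join an internal vertex $z$ to three boundary vertices by unit inductors, so that $p(D)=D$, $q(D)=1$ and $w_j=1$. The mesh is a triangle with weights $1/3$, that is, with inductances $3$. Formula~\eqref{diff} becomes the familiar three-phase rule $J_{jk}=(I_j-I_k)/3$. Any constant current circulating around the triangle can be added to $J$ with no effect at the terminals. Likewise, if the inductors are replaced by capacitors, any constant can be added to the potential~\eqref{avg}.
\end{example}

The second example explains why the proof keeps track of edge currents.

\begin{example}\label{gap}
The argument in~\cite{CT} derives from both networks the equation
\begin{equation}\label{nodal}
p(D)I^b=\hat L\,q(D)\psi^b,
\end{equation}
numbered (4.12) there, and asserts that it characterizes $\mathcal B_{\mathcal N}$. For the inductors of Example~\ref{wye}, the constant signals $\psi^b=(0,0,0)$ and $I^b=(1,1,1)$ satisfy~\eqref{nodal}. They do not belong to $\mathcal B_{\mathcal N}$, because \eqref{kcl} forces the terminal currents to sum to zero. Hence deriving \eqref{nodal} from both networks does not by itself show that their behaviors agree. The statement of the theorem is unaffected.
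\end{example}

\section{Application to RLC Circuits and Power Networks}

The circuit classes discussed in~\cite{CT} are covered as follows.

\begin{corollary}\label{rlc}
Problem~\ref{prob} has a solution in each of the following cases, where $r_k,\ell_k\ge0$ and $c_k>0$.
\begin{enumerate}
\item Each edge $k$ is a resistance $r_k$ in series with an inductance $\ell_k$, and the vectors $(r_k,\ell_k)$ are nonzero and proportional.
\item Each edge $k$ is a series connection of a resistance $r_k$, an inductance $\ell_k$ and a capacitance $c_k$, and the vectors $(1/c_k,r_k,\ell_k)$ are proportional.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $p_k=(r_k,\ell_k)$ and $q_k=(1,0)$. In the second, $p_k=(1/c_k,r_k,\ell_k)$ and $q_k=(0,1,0)$. Both satisfy~\eqref{cond}.
\end{proof}

This includes the purely resistive, inductive and capacitive circuits of~\cite{vdS} and the homogeneous RL circuits of~\cite{CTcdc}. In the second case it is the reciprocals of the capacitances that scale with the resistances and inductances, so the ratio $c_i/c_j$ in~\cite[Section~5]{CT} should be inverted.

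The first case describes a power network of short transmission lines with a common ratio of resistance to inductance. To include loads, prescribe signals $s\in\mathcal F^{\mathcal V_i}$ and replace the second equation in~\eqref{kcl} by $(BI)_x=s_x$. An extension to such injections is stated without details in~\cite{CT}. Here is a precise version, the time-domain counterpart of the reduced current balance in~\cite{DB}.

\begin{corollary}
Assume \eqref{cond}, and let $\hat{\mathcal N}$ be the network constructed in the proof of Theorem~\ref{main}. There is a constant matrix $A\in\mathbb R^{\mathcal V_b\times\mathcal V_i}$, with nonnegative entries and unit column sums, such that for every prescribed $s$ the pair $(\psi^b,I^b)$ occurs in $\mathcal N$ with injections $s$ if and only if $(\psi^b,I^b+As)\in\mathcal B_{\hat{\mathcal N}}$.
\end{corollary}

\begin{proof}
With an injection at $z$, the second equation in~\eqref{star} becomes $\sum_jI_j=-s_z$. Since $q\ne0$, the scalar constant-coefficient equation
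\[
(w_1+\dots+w_d)\,q(D)\phi=p(D)s_z
\]
has a solution $\phi\in\mathcal F$. In the variables $I_j'=I_j+\theta_js_z$ and $\psi_z'=\psi_z-\phi$, the equations of the star are exactly~\eqref{star}, and the right side of the current law at each neighbor $j$ increases by $\theta_js_z$. Now remove $z$ as in Theorem~\ref{main}; that step does not depend on the injections at other vertices. Each removal thus distributes one injection among the remaining vertices in fixed nonnegative proportions that sum to one. Let $A_{xy}$ be the share of the original injection $s_y$ that ends at the boundary vertex $x$.
\end{proof}

The corollary treats the loads as given signals. If a load depends on the potential of an eliminated vertex, that dependence must be retained as a separate equation, together with the equations for that potential.

\end{document}
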